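# AN ELEMENTARY PROOF OF THE ATTAINABILITY CONDITION IN TWO-DIMENSIONAL MIXED STATES

Claude

*Autonomous unpublished manuscript*

The Fisher information in a measurement of a quantum system never exceeds Helstrom's quantum information [Braunstein and Caves (1994) *Phys. Rev. Lett.* **72** 3439–3443]. For two-dimensional mixed states, the measurements that reach this bound have been described as multiples of rank-one projections whose two amplitudes are in a real ratio [Luati (2004) *Ann. Statist.* **32** 1770–1779]. The existing proofs pass through the equality case of an inequality between matrices.

In this paper we obtain the bound and its equality cases together, from one scalar identity and the Cauchy–Schwarz inequality in the plane. The argument also gives the two values that the ratio may take. This restriction appears in the original proof but not in the original statement, and we show that it cannot be omitted.

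**1. Introduction.** When a quantum state $\rho(\theta)$ depends on an unknown real parameter, each measurement $M$ defines an ordinary statistical model, with its own Fisher information $i(\theta,M)$. Braunstein and Caves (1994) proved that

$$i(\theta,M)\le I(\theta), \tag{1}$$

where $I(\theta)$ is the quantum information of Helstrom (1967). An experimenter therefore wants to know which measurements turn (1) into an equality.

Barndorff-Nielsen and Gill (2000) answered this question for two-dimensional pure states, and Luati (2004, Theorem 1) treated two-dimensional mixed states. Her proof takes the general equality condition for (1) as given, inserts the symmetric logarithmic derivative of the mixture, and solves the resulting matrix equation. O'Loan (2010, Section 1.10.4) derived the rank-one part of the conclusion more briefly from the same condition. Wasak, Chwedeńczuk, Pezzé and Smerzi (2013) solved the condition in Bloch coordinates for rotations of a fixed state.

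The shortest complete route known to us specializes a result valid for strictly positive states in any dimension: the bound is attained essentially only by measuring the symmetric logarithmic derivative [Barndorff-Nielsen, Gill and Jupp (2003); Petz and Ghinea (2011), proof of Theorem 1.1]. This route also rests on the equality case of the matrix inequality.

We give a proof that needs neither that inequality nor its equality case. Let $p$ be the density of the outcome in the state $\rho$, and let $q$ be its density in the state $\mathsf I-\rho$, where $\mathsf I$ is the identity matrix. The product $pq$ is a sum of two simple terms, and this gives at once

$$(\partial p/\partial\theta)^2\le I(\theta)\,p\,q .$$

Since $q$ integrates to one, (1) follows. The equality cases of this scalar inequality are exactly the conditions of the theorem.

Section 2 fixes the notation and recalls the usual argument. Section 3 states the theorem and explains how the original statement has to be read. Section 4 compares the methods, and the proofs are collected in Section 5.

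**2. Classical and quantum information.** A *state* on $\mathbb C^2$ is a nonnegative Hermitian matrix of trace one. A *measurement* $M$ with outcomes in a measurable space $\mathbb G$ is specified by a $\sigma$-finite measure $\mu$ and a measurable family of nonnegative Hermitian matrices $m(x)$ with

$$\int_{\mathbb G} m(x)\,\mu(dx)=\mathsf I .$$

Every operator-valued probability measure on $\mathbb C^2$ has this form, as one sees by taking $\mu=\operatorname{tr}M$. The measurement is held fixed when we differentiate with respect to $\theta$, and the derivative is denoted by the subscript $/\theta$.

The outcome has density $p=\operatorname{tr}\{\rho\, m(x)\}$, so that $p_{/\theta}=\operatorname{tr}\{\rho_{/\theta}\,m(x)\}$. Its *Fisher information* is

$$i(\theta,M)=\int_{\mathbb G_+}\frac{p_{/\theta}^2}{p}\,d\mu,\qquad \mathbb G_+=\{x:p(x;\theta)>0\}.$$

A *symmetric logarithmic derivative* (SLD) is a Hermitian solution $\rho_{//\theta}$ of the first equation below, and the second equation defines the *quantum information*:

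$$\rho_{/\theta}=\tfrac12(\rho\,\rho_{//\theta}+\rho_{//\theta}\,\rho),\qquad I(\theta)=\operatorname{tr}\{\rho\,\rho_{//\theta}^2\}. \tag{2}$$

We call $M$ *attaining* at $\theta$ if $i(\theta,M)=I(\theta)$.

The usual analysis of (1) identifies $p_{/\theta}$ with the real part of the Hilbert–Schmidt inner product of $m^{1/2}\rho^{1/2}$ and $m^{1/2}\rho_{//\theta}\rho^{1/2}$. It then applies the Cauchy–Schwarz inequality, or equivalently completes a square in the Hilbert–Schmidt norm. Equality forces the two matrices to be proportional with a real factor. For a strictly positive state one cancels $\rho^{1/2}$, concludes that the range of $m(x)$ lies in an eigenspace of $\rho_{//\theta}$, and finally computes the eigenspaces. None of these steps is used below. We need only the definitions.

**3. Attaining measurements in mixed states.** We work in the model of Luati (2004). Let $\rho_1(\theta)=|\psi_1(\theta)\rangle\langle\psi_1(\theta)|$ be a smooth family of pure states on $\mathbb C^2$. Differentiating $\rho_1^2=\rho_1$ shows that $2\rho_{1/\theta}$ is an SLD of $\rho_1$. The quantum information of $\rho_1$ is therefore $I_1=\|2\rho_{1/\theta}\psi_1\|^2$, which is assumed positive. Put $|\psi_2\rangle=2I_1^{-1/2}\rho_{1/\theta}|\psi_1\rangle$ and

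$$\rho(\theta)=w(\theta)\,|\psi_1\rangle\langle\psi_1|+(1-w(\theta))\,|\psi_2\rangle\langle\psi_2|, \tag{3}$$

where $w$ is smooth, $0<w<1$ and $w\ne\frac12$. From now on $\theta$ is fixed, and we abbreviate

$$v=1-w,\qquad b=(2w-1)I_1^{1/2}\neq0,\qquad \tau=\frac{w_{/\theta}}{b\,wv}.$$

The first statement is the familiar expression of the model in coordinates. Its short proof is included to keep the paper self-contained.

LEMMA 1. *The vectors $\psi_1,\psi_2$ form an orthonormal basis, in which*

$$\rho=\begin{bmatrix}w&0\\0&v\end{bmatrix},\qquad \rho_{/\theta}=\begin{bmatrix}w_{/\theta}&b/2\\ b/2&-w_{/\theta}\end{bmatrix}.$$

*Moreover,*

$$I(\theta)=\frac{w_{/\theta}^2}{wv}+b^2. \tag{4}$$

THEOREM 1. *In the model* (3), *every measurement satisfies $i(\theta,M)\le I(\theta)$. Equality holds if and only if, for $\mu$-almost all $x\in\mathbb G_+$,*

$$m(x)=c(x)\,|\gamma(x)\rangle\langle\gamma(x)|,\qquad \langle\gamma(x)|\psi_1\rangle=r(x)\,\langle\gamma(x)|\psi_2\rangle, \tag{5}$$

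*where $c(x)>0$, $\gamma(x)$ is a unit vector, and $r(x)$ is one of the two real roots of*

$$r^2-\tau r-1=0. \tag{6}$$

The roots of (6) have product $-1$, so the two corresponding directions $r\psi_1+\psi_2$ are orthogonal. The projections onto them form an attaining measurement, and hence (4) is the maximum of the Fisher information.

The statement printed in Luati (2004) consists of (5), with $r(x)$ described only as a real constant. Its necessity part is contained in Theorem 1. The constant is then determined in the course of her proof, where equations (13) and (14) read, in our notation,

$$r=\frac{b}{\kappa-w_{/\theta}/w}=\frac{\kappa+w_{/\theta}/v}{b}.$$

Here $\kappa$ is the real factor in the matrix equality condition, written there as $k^{1/2}$. Eliminating $\kappa$ gives (6), and her proof of sufficiency uses both expressions for $r$. Thus Theorem 1 is her theorem with the constant made explicit.

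If $r(x)$ is instead allowed to be any real number, sufficiency is false. Take $w=\frac34$ and $\psi_1=(\cos\frac\theta2,\sin\frac\theta2)^T$. Then $\psi_2=(-\sin\frac\theta2,\cos\frac\theta2)^T$, $I_1=1$ and $I(\theta)=\frac14$. The measurement in the standard basis of $\mathbb C^2$ has outcome probabilities $\frac12\pm\frac14\cos\theta$, whence

$$i(\theta,M)=\frac{\sin^2\theta}{4-\cos^2\theta}.$$

At $\theta=\pi/3$ it satisfies (5) with the real ratios $-\sqrt3$ and $1/\sqrt3$, and yet $i(\theta,M)=\frac15<\frac14$.

**4. Discussion.** The proof of Theorem 1 is a computation with the entries of $m(x)$. It involves no square root of a matrix, no matrix equality condition, no eigenvector of the SLD and no refinement of the measurement into rank-one components. The SLD serves only to evaluate the number $I(\theta)$. There are two inequality steps: one is sharp exactly when $m(x)$ is real and of rank one, and the other then selects the ratio. The price is that the argument is confined to dimension two, which is the scope of the theorem, whereas the usual one works in every dimension.

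The ingredients have antecedents. The formula for the SLD in an eigenbasis of $\rho$ is standard. For rank-one $m(x)$, identity (8) below is the two-dimensional form of the computation by which Gill and Massar (2000, Section V) bound the total information on several parameters. Yamagata (2026) proves a bound of that type through Bessel's inequality. Also, a multiplication shows that $\rho_{//\theta}\,\rho\,\rho_{//\theta}=I(\theta)(\mathsf I-\rho)$, so our pointwise bound coincides with that of Braunstein and Caves. The description of the attaining measurements is likewise known, since the two directions given by (6) are the eigenvectors of the SLD. Our contribution is the direct scalar derivation of the bound and of all its equality cases.

The method also shows why mixed states differ from pure ones. For the pure state $\rho_1$, in the notation of Section 5, one has $p=a$, $q=d$ and $p_{/\theta}=I_1^{1/2}\operatorname{Re}z$. The Cauchy–Schwarz step disappears, and only $(\operatorname{Re}z)^2\le ad$ remains. This is why the ratio is free in the condition of Barndorff-Nielsen and Gill (2000).

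For a mixture with constant weight, on the other hand, $\tau=0$ and $r=\pm1$, in agreement with Wasak et al. (2013). In the example of Section 3 the admissible directions are $(1,\pm1)^T$ at $\theta=0$, and the coordinate axes at $\theta=\pi/2$. No measurement is attaining at both values, although the model is a great circle on a sphere inside the Bloch ball. The great-circle criterion for uniform attainability therefore does not pass from pure to mixed states, contrary to a remark following the theorem in Luati (2004).

**5. Proofs.**

PROOF OF LEMMA 1 (The model in coordinates). From $\rho_{1/\theta}=\rho_1\rho_{1/\theta}+\rho_{1/\theta}\rho_1$ we get $\langle\psi_1|\rho_{1/\theta}|\psi_1\rangle=0$. Hence the unit vector $\psi_2$ is orthogonal to $\psi_1$, and $\rho=v\mathsf I+(2w-1)\rho_1$. The matrix $\rho_{1/\theta}$ is Hermitian, has trace zero and maps $\psi_1$ to $\frac12I_1^{1/2}\psi_2$. So its diagonal entries vanish and its off-diagonal entries equal $\frac12I_1^{1/2}$. The stated form of $\rho_{/\theta}=w_{/\theta}(2\rho_1-\mathsf I)+(2w-1)\rho_{1/\theta}$ follows.

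Since $\rho$ is diagonal and $w+v=1$, reading (2) entry by entry gives

$$\rho_{//\theta}=\begin{bmatrix}w_{/\theta}/w&b\\ b&-w_{/\theta}/v\end{bmatrix},\qquad I(\theta)=\frac{w_{/\theta}^2}{w}+\frac{w_{/\theta}^2}{v}+(w+v)b^2,$$

which is (4). $\square$

PROOF OF THEOREM 1 (The bound and its equality cases). In the basis $\psi_1,\psi_2$, write

$$m(x)=\begin{bmatrix}a&z\\ \bar z&d\end{bmatrix},\qquad a,d\ge0,\quad |z|^2\le ad,$$

so that

$$p=wa+vd,\qquad p_{/\theta}=w_{/\theta}(a-d)+b\operatorname{Re}z. \tag{7}$$

Let $q=va+wd$. Both $a$ and $d$ integrate to one, and both vanish where $p=0$. Hence $\int_{\mathbb G_+}q\,d\mu=1$. Because $w+v=1$,

$$pq=wv(a-d)^2+ad. \tag{8}$$

By (7), $p_{/\theta}$ is the scalar product of the plane vectors

$$\big(w_{/\theta}/\sqrt{wv},\ b\big)\qquad\text{and}\qquad\big(\sqrt{wv}\,(a-d),\ \operatorname{Re}z\big).$$

By (4), the first has squared length $I(\theta)>0$. Therefore

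$$p_{/\theta}^2\ \le\ I(\theta)\big\{wv(a-d)^2+(\operatorname{Re}z)^2\big\}\ \le\ I(\theta)\big\{wv(a-d)^2+ad\big\}\ =\ I(\theta)\,pq. \tag{9}$$

Divide by $p$ and integrate over $\mathbb G_+$. This gives $i(\theta,M)\le I(\theta)$, with equality if and only if both inequalities in (9) are equalities almost everywhere on $\mathbb G_+$.

The first is an equality exactly when the two vectors are linearly dependent, that is, when $a-d=\tau\operatorname{Re}z$. Since $(\operatorname{Re}z)^2\le|z|^2\le ad$, the second is an equality exactly when $z$ is real and $z^2=ad$. Together the conditions are

$$z\in\mathbb R,\qquad z^2=ad,\qquad a-d=\tau z. \tag{10}$$

On $\mathbb G_+$ they force $d>0$, since $d=0$ would give $z=a=0$ and so $p=0$. With $r=z/d$, (10) is thus equivalent to

$$m(x)=d\begin{bmatrix}r^2&r\\ r&1\end{bmatrix},\qquad d>0,\quad r\in\mathbb R,\quad r^2-1=\tau r .$$

These matrices are precisely the positive multiples of the projection onto $r\psi_1+\psi_2$, with $r$ a root of (6). This is (5). $\square$

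## REFERENCES

Barndorff-Nielsen, O. E. and Gill, R. D. (2000). Fisher information in quantum statistics. *J. Phys. A* **33** 4481–4490.

Barndorff-Nielsen, O. E., Gill, R. D. and Jupp, P. E. (2003). On quantum statistical inference (with discussion). *J. R. Stat. Soc. Ser. B* **65** 775–816.

Braunstein, S. L. and Caves, C. M. (1994). Statistical distance and the geometry of quantum states. *Phys. Rev. Lett.* **72** 3439–3443.

Gill, R. D. and Massar, S. (2000). State estimation for large ensembles. *Phys. Rev. A* **61** 042312.

Helstrom, C. W. (1967). Minimum mean-squared error of estimates in quantum statistics. *Phys. Lett. A* **25** 101–102.

Luati, A. (2004). Maximum Fisher information in mixed state quantum systems. *Ann. Statist.* **32** 1770–1779.

O'Loan, C. J. (2010). Topics in estimation of quantum channels. arXiv:1001.3971.

Petz, D. and Ghinea, C. (2011). Introduction to quantum Fisher information. In *Quantum Probability and Related Topics* 261–281. World Scientific, Singapore. arXiv:1008.2417.

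Wasak, T., Chwedeńczuk, J., Pezzé, L. and Smerzi, A. (2013). Optimal measurements in phase estimation: simple examples. arXiv:1310.2844.

Yamagata, K. (2026). An attainable Gill–Massar-type bound for spin-factor models. arXiv:2609.23020.
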